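# When robust averaging learns the FedAvg weights: A sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning weights each device by its training loss and never looks at its sample size. Huang and Li nevertheless describe the device with the most data as the hardest one, which a robust method should favor. We ask whether loss-based weighting really recovers the sample sizes. Let $n$ devices of arbitrary sizes share $N$ identically distributed examples, and fit a linear predictor with a smooth convex loss and $d$ Gaussian features, where $n\ll d\ll N$. We prove that the robust solution is asymptotically as accurate as the pooled solution if and only if $d\gg\sqrt{nN}$. Above this threshold the two solutions agree to leading order, and the adversarial weights converge to the FedAvg weights. Earlier equivalences of this kind assumed that the model can fit all the data. We also determine the excess risk below the threshold. With one large device and many small ones it has order $d/N+n/d$, so adding pure-noise features can improve the robust model.

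## 1 Introduction

This paper concerns the model that distributionally robust federated learning (FL) returns on finite data. Device $i\in[n]$, $n\ge2$, holds $k_i\ge1$ examples $(x_j,y_j)$, $j\in I_i$. Its training loss is $\hat f^i(w)=k_i^{-1}\sum_{j\in I_i}\ell(x_j^Tw;y_j)$. The robust solution $\hat w$ minimizes

$$
F(w)=\Phi_\gamma\big(\hat f^1(w),\dots,\hat f^n(w)\big),\qquad 
\Phi_\gamma(z)=\max_{r\in\Lambda_n}\Big\{r^Tz-\gamma\sum_i r_i\log(nr_i)\Big\},\tag{1}
$$

where $\Lambda_n$ is the simplex. For $\gamma=0$ this is agnostic FL [3]. For $\gamma>0$, Huang and Li [1] rewrite it as the minimization of $\frac1n\sum_i\exp(\hat f^i(w)/\gamma)$, which their ComFedL algorithm addresses by unweighted averaging. We write $\hat r$ for any weight vector such that $(\hat w,\hat r)$ is a saddle point of (1).

FedAvg [2] instead targets the pooled solution

$$
\bar w\in\arg\min_w\sum_i p_i\hat f^i(w),\qquad p_i=k_i/N,\quad N=\sum_ik_i .\tag{2}
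$$

In the first experiment of [1], one device receives 5000 MNIST images and nine receive 20 each. The authors identify the large device as the hardest task and expect robust weighting to emphasize it. Population losses cannot justify this, because devices that differ only in size have the same population loss. Fixed-dimensional reasoning even points the other way, since the largest training loss will often belong to an unlucky small device.

Overfitting supplies a competing effect. Giving weight to a device lowers its training loss, and it does so faster when the device is small. This suggests the following question.

*When does weighting by training loss recover the weights $k_i/N$, and what does it cost when it fails to?*

### 1.1 Applications

Our results cover two standard models. In both, $x$ is Gaussian with any nonsingular covariance.

**1). Least squares.** Here $\ell(t;y)=(y-t)^2$ and $y=x^Tw^*+\varepsilon$, with independent centered noise of variance $\sigma^2$. We require that $\varepsilon$ has all moments and that $\varepsilon^2$ is not constant.

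**2). Logistic regression.** Here $\ell(t;y)=\log(1+e^{-yt})$, and the label depends on $x$ through a fixed number of linear projections. The model may be misspecified, provided that the population minimizer exists and is nonzero.

### 1.2 Contributions

We state the results here for identically distributed devices and $\gamma=0$. Items 1–3 assume $n\ll d\ll N$. Section 4 also allows $\gamma>0$ and a controlled amount of heterogeneity.

1) We determine $\hat w$ and its excess risk to leading order, for every profile of device sizes (Theorem 1). In particular, the excess risk is $O_P(d/N+n/d)$, even if some devices hold one example.

2) We prove that $\hat w$ is as efficient as $\bar w$ if and only if $d/\sqrt{nN}\to\infty$. In that case $\|\hat w-\bar w\|$ is negligible relative to the estimation error, and $\|\hat r-p\|_1\to0$ (Theorem 2). The threshold does not depend on how the data are divided.

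3) We compute the exact risk for one large device and many small ones, including its dependence on $\gamma$. For equal devices we compute the efficiency curve across the threshold (Theorem 3).

4) For least squares with Gaussian noise, we show that $\hat w$ and $\bar w$ continue to agree for all $\sqrt{nN}\ll d<N$ (Theorem 4).

## 2 Related Works

### 2.1 Distributionally Robust Federated Learning

Algorithms for (1) and its variants appear in [1], [3]–[6]. The closest statistical guarantee is that of Mohri, Sivek and Suresh [3]. Their bounds are distribution-free and depend on the *skewness* $N\sum_i r_i^2/k_i$ of the mixture weights. Over the full simplex they scale as $\sqrt{d/\min_ik_i}$, up to logarithms, and are vacuous when one device has fewer than $d$ examples. They therefore add a skewness penalty to the objective. In our model, overfitting creates such a penalty without its being added, and the risk bound does not involve $\min_i k_i$.

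Mo et al. [7] point out that the population version of (1) with $\gamma=0$ is invariant to the group proportions. Theorem 2 shows that the empirical weights can nevertheless converge to those proportions.

### 2.2 Reweighting in Overparameterized Models

Sagawa et al. [8] observed that worst-group training loses its advantage when a network fits the training set. The analysis in [9] attributes poor worst-group accuracy to the memorization of small groups through noise features, and our data model is in the same spirit. Zhai et al. [10] prove that a broad class of reweighting methods returns the same model as pooled training. For linear models they assume linearly independent inputs, and hence $d\ge N$.

To our knowledge, neither an equivalence for $d\ll N$ nor its threshold was known. Our distributional assumptions are stronger than those of [10].

### 2.3 High-Dimensional M-Estimation

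The idea that many noise features act as penalized slack variables comes from work on implicit ridge regularization and benign overfitting [11], [12], where the features outnumber the examples. Proximal maps describe pooled M-estimators when $d$ is proportional to $N$ [13], [14]; see also [15]. We use the convex Gaussian min-max theorem [14], which builds on Gordon's inequality [16]. In our setting the weights depend on the data, $d/N$ tends to zero, and the losses of individual devices need not concentrate.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\|\theta\|_H^2=\theta^TH\theta$. The index $i$ refers to devices and $j$ to examples. Thus for $t\in\mathbb R^N$, $t_j$ is a coordinate and $t_i$ is the block indexed by $I_i$. We write $[\psi]_i=k_i^{-1}\sum_{j\in I_i}\psi_j$ and $r(S)=\sum_{i\in S}r_i$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $N$.

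## 3 A Slack Model of Robust Averaging

The examples are independent, with features $x=(a,\xi)\in\mathbb R^q\times\mathbb R^d$. Here $q\ge0$ is fixed, and $\xi\sim\mathcal N(0,I_d)$ is independent of $(a,y)$. Both applications take this form after a linear change of coordinates. For least squares we can translate $w$ and take $q=0$. Let $A$ and $\Xi$ have rows $a_j^T$ and $\xi_j^T$, and let $\mathcal G$ be the $\sigma$-field generated by all pairs $(a_j,y_j)$.

On device $i$ the pair $(a,y)$ has law $P_i$. Performance is measured under a fixed reference law $P$, and for a function $\psi$ of one example, $\mathbb E\psi$ denotes its mean under $P$. Let $v^*$ minimize $\mathbb E\ell(a^Tv;y)$, with value $f^*$. By Jensen's inequality, $w^*=(v^*,0)$ minimizes the population loss. The excess risk is $\mathcal E(w)=\mathbb E\ell(x^Tw;y)-f^*$. Define

$$
\ell_j(t)=\ell(a_j^Tv^*+t;y_j),\quad b_j=\ell_j'(0),\quad c_j=\ell_j''(0),
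$$

$$
s^2=\mathbb Eb_j^2,\quad h=\mathbb Ec_j,\quad \varsigma^2=\operatorname{Var}\ell_j(0).
$$

Now give every example a private slack $t_j$. Put $L_i(t)=k_i^{-1}\sum_{j\in I_i}\ell_j(t_j)$, which depends only on $t_i$, and consider

$$
Q(t)=\Phi_\gamma(L(t))+\frac h{2d}\|t\|^2,\qquad 
\bar Q(t)=\sum_ip_iL_i(t)+\frac h{2d}\|t\|^2.\tag{3}
$$

Both functions are $(h/d)$-strongly convex. Their minimizers $t^\circ$ and $\bar t$ are $\mathcal G$-measurable. The motivation for (3) is that moving $w^*$ by $(0,\Xi^Tt/d)$ shifts prediction $j$ by $t_j$, plus noise of variance about $\|t\|^2/d$. Theorem 1 makes this precise.

Let $\pi_j(\lambda)$ minimize $\lambda\ell_j(t)+t^2/2$. By the mean value theorem,

$$
\pi_j(\lambda)=-\lambda\ell_j'(\pi_j(\lambda))=-\frac{\lambda b_j}{1+\lambda\tilde c_j}\quad\text{for some }\tilde c_j\in[0,\sup\ell''].\tag{4}
$$

The optimality condition for $Q$ gives a $\mathcal G$-measurable $r\in\partial\Phi_\gamma(L(t^\circ))\subset\Lambda_n$ with

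$$
t_j^\circ=\pi_j(\lambda_i)\quad(j\in I_i),\qquad \lambda_i=\frac{r_id}{hk_i}.\tag{5}
$$

For $\gamma>0$ we have $r_i\propto\exp(L_i(t^\circ)/\gamma)$. For $\gamma=0$, $r$ is supported on the devices with the largest $L_i(t^\circ)$. Likewise $\bar t=\pi(\bar\lambda)$, where $\bar\lambda=d/(hN)$.

We will use that $\Phi_\gamma$ is convex and nondecreasing, that $\Phi_\gamma(z+c\mathbf 1)=\Phi_\gamma(z)+c$, and that

$$
p^Tz-\gamma\log n\le \max_iz_i-\gamma\log n\le\Phi_\gamma(z)\le\max_iz_i.\tag{6}
$$

For least squares, exchanging the minimum and maximum in (3) gives

$$
\min_tQ(t)=\max_{r\in\Lambda_n}\Big\{\sum_i\frac{r_i\hat f^i(w^*)}{1+dr_i/k_i}-\gamma\sum_ir_i\log(nr_i)\Big\}.
$$

For large devices, the first correction from the denominator is about $-\sigma^2d\sum_ir_i^2/k_i$. This is the skewness penalty of [3], and the penalty is smallest at $r=p$.

## 4 Theoretical Analysis

### 4.1 A Key Lemma

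The following consequence of Gaussian comparison tells us when a random subspace meets a convex set. Results of this type are standard, and we include the short derivation.

**Lemma 1.** *Let $K\subset\mathbb R^N$ be nonempty, closed and convex. Let $\beta>0$, $\delta\in(0,1)$ and $g\sim\mathcal N(0,I_N)$. Suppose that $\mathbb E\operatorname{dist}(\beta g,K)<(1-\delta)\beta\sqrt d$. Then with probability at least $1-4e^{-\delta^2d/16}$ there is $u$ with $\|u\|\le\beta$ and $\Xi u\in K$.*

*Proof.* By intersecting $K$ with a large ball and using dominated convergence, we may assume that $K$ is compact.

The convex Gaussian min-max theorem [14] states the following. Let $U,V$ be compact convex sets, let $\psi$ be continuous and convex-concave, and let $g'\sim\mathcal N(0,I_d)$ be independent of $g$. Then for every $c$,

$$
\mathbb P\Big(\min_U\max_V\{v^T\Xi u+\psi\}>c\Big)\le2\,\mathbb P\Big(\min_U\max_V\{\|u\|g^Tv+\|v\|g'^Tu+\psi\}\ge c\Big).
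$$

Take $U,V$ to be the balls of radii $\beta$ and $1$, and $\psi(u,v)=-\max_{z\in K}v^Tz$. The left min-max equals $\min_U\operatorname{dist}(\Xi u,K)$. Choosing $u=-\beta g'/\|g'\|$ bounds the right one by $(\operatorname{dist}(\beta g,K)-\beta\|g'\|)_+$.

By Gaussian concentration and the lower $\chi^2$ tail, each of the events $\operatorname{dist}(\beta g,K)>(1-\delta/2)\beta\sqrt d$ and $\|g'\|<(1-\delta/2)\sqrt d$ has probability at most $e^{-\delta^2d/16}$. Now let $c\downarrow0$. ∎

### 4.2 Assumptions

The loss and the law $P$ are fixed. The quantities $n,d,k_i,P_i,\gamma$ may depend on $N$.

**Assumption 1.** The loss $\ell(\cdot;y)$ is nonnegative and twice differentiable. For some $B\ge1$, we have $0\le\ell''\le B$ and $\ell''$ is $B$-Lipschitz.

**Assumption 2.** The minimizer $v^*$ exists, the constants $f^*,s,h,\varsigma$ are positive, and $H_a=\mathbb E[c_ja_ja_j^T]\succ0$. Under $P$, $\|a_j\|$ and $\ell_j(0)$ have all moments.

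**Assumption 3.** For each $\epsilon>0$ there is a function $\tau^\epsilon$ of $(a,y)$, with all moments under $P$, such that $\ell_j(\tau_j^\epsilon)\le\epsilon$. We write $\tau=\tau^{f^*/2}$.

**Assumption 4.** With $\nu=n+\sum_ik_i\chi^2(P_i\|P)$,

$$
\eta:=\big(d/N+\nu/d+\gamma\log n\big)^{1/4}\to0 .
$$

Assumption 3 says that a single example can be fitted. It holds with $\tau^\epsilon=y-a^Tv^*$ for least squares, and with $\tau^\epsilon=y\log(1/\epsilon)-a^Tv^*$ for the logistic loss. For identically distributed devices, $\nu=n$. No assumption bounds an individual $k_i$ from below.

A nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$, and therefore

$$
\sqrt\phi\ \text{ is }\sqrt{L/2}\text{-Lipschitz}.\tag{7}
$$

In particular $b_j$ has all moments. Optimality of $v^*$ gives $\mathbb E[b_ja_j]=0$. With $H=\operatorname{diag}(H_a,hI_d)$, Taylor's formula then gives, uniformly in $d$,

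$$
\mathcal E(w^*+\Delta)=\tfrac12\|\Delta\|_H^2+O(\|\Delta\|^3).\tag{8}
$$

Assumptions 1–4 are in force through Section 5.1.

### 4.3 Risk Analysis

The average over a single device need not concentrate, so we control all devices together.

**Lemma 2.** *Let $\psi$ be a function of $(a,y)$, possibly depending on $N$, with $\mathbb E\psi^4=O(1)$. Then*

$$
\sum_ik_i([\psi]_i-\mathbb E\psi)^2=O_P(\nu).\tag{9}
$$

*Consequently, the following hold, with (b) and (c) uniform in the multipliers $m_i$.*

*(a) For fixed $\epsilon>0$, the devices with $|[\psi]_i-\mathbb E\psi|>\epsilon$ hold $O_P(\nu)$ examples in total.*

*(b) For $m_i\in[0,1]$, $\ \sum_im_ik_i|[\psi]_i|\le C\sum_im_ik_i+O_P(\nu)$.*

*(c) $|\sum_im_i([\psi]_i-\mathbb E\psi)|\le O_P(\sqrt\nu)\,(\sum_im_i^2/k_i)^{1/2}$.*

*Proof.* Write $\chi_i^2=\chi^2(P_i\|P)$. Cauchy–Schwarz gives $(\mathbb E_{P_i}\psi-\mathbb E\psi)^2\le\chi_i^2\mathbb E\psi^2$ and $\mathbb E_{P_i}\psi^2\le((1+\chi_i^2)\mathbb E\psi^4)^{1/2}$. Hence the $i$th term of (9) has mean at most $C(1+k_i\chi_i^2)$. This proves (9) and (a). Part (b) follows from $|x|\le1+x^2$, and (c) from Cauchy–Schwarz. ∎

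By (4) and Lemma 2(c), for deterministic $\lambda\to0$,

$$
\bar\ell(\lambda):=\mathbb E\ell_j(\pi_j(\lambda))=f^*-s^2\lambda+O(\lambda^2),\qquad\|\pi(\lambda)\|^2=(1+o_P(1))s^2\lambda^2N.\tag{10}
$$

The next lemma shows that a real model can imitate a slack vector on all devices at once, at the price charged in (3).

**Lemma 3.** *Let $\mathcal T$ be a $\mathcal G$-measurable family of at most $2^n$ vectors with $\max_{t\in\mathcal T}\|t\|^2=o_P(d)$. Fix $\epsilon>0$. W.h.p., for each $t\in\mathcal T$ there is $w$ with $\|w-w^*\|\le2\|t\|/\sqrt d$ and*

$$
\hat f^i(w)\le L_i(t)+(1+\epsilon)\frac h{2d}\|t\|^2\quad\text{for all }i.
$$

*Proof.* The case $t=0$ is trivial. Condition on $\mathcal G$, fix a small $\delta\in(0,1/3)$, and put

$$
\beta=(1+3\delta)\frac{\|t\|}{\sqrt d},\qquad R=\sqrt{\frac{h+3\delta}2}+\delta,\qquad K=\{z:L_i(z)\le L_i(t)+\beta^2R^2\ \ \forall i\}.
$$

W.h.p. $B\beta\le\delta$ for all $t\in\mathcal T$. Call device $i$ *good* if $[c]_i\le h+\delta$ and $B\|t_i\|\le\delta\sqrt{k_i}$. By Lemma 2(a), the other devices hold

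$$
k_{\rm bad}\le O_P(\nu)+B^2\|t\|^2/\delta^2=o_P(d)
$$

examples, uniformly over $\mathcal T$.

For a good device, let $g_i^\perp$ be the component of $g_i$ orthogonal to $\nabla L_i(t_i)$, and let

$$
\phi_i(\zeta)=L_i(t_i+\zeta)-L_i(t_i)-\nabla L_i(t_i)^T\zeta\ge0 .
$$

The average of $\ell_j''(t_j)$ over $I_i$ is at most $h+2\delta$. The coordinates of $g_i^\perp$ are centered Gaussians of variance at most one. Taylor's formula therefore gives

$$
\mathbb E_g\phi_i(\beta g_i^\perp)\le\tfrac12\beta^2(h+2\delta+B\beta)\le\tfrac12\beta^2(h+3\delta).
$$

Since $\phi_i$ is $(B/k_i)$-smooth, (7) and Gaussian concentration show that the event $E_i=\{\phi_i(\beta g_i^\perp)>\beta^2R^2\}$ has probability at most $e^{-\delta^2k_i/B}$.

Set $z_i=t_i+\beta g_i^\perp$ if $i$ is good and $E_i$ does not occur, and set $z_i=t_i$ otherwise. Then $z\in K$. Using $\mathbb E\|g_i\|^4\le3k_i^2$, we get

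$$
\beta^{-2}\,\mathbb E_g\|z-t-\beta g\|^2\le n+k_{\rm bad}+\sum_i\sqrt3\,k_ie^{-\delta^2k_i/(2B)}\le k_{\rm bad}+C_\delta n=o_P(d).
$$

Thus, w.h.p. and for all $t\in\mathcal T$,

$$
\mathbb E_g\operatorname{dist}(\beta g,K)\le\|t\|+\beta\,o_P(\sqrt d)<(1-\delta)\beta\sqrt d .
$$

Apply Lemma 1 with a union bound, noting that $2^ne^{-\delta^2d/16}\to0$. For $w=(v^*,u)$ we have $\hat f^i(w)=L_i(\Xi u)$. Both claims follow when $\delta$ is small enough. ∎

Equalizing the devices requires slack of squared norm $O_P(\nu)$, whatever their sizes. The threshold arises from comparing this with $\|\bar t\|^2\asymp d^2/N$.

**Lemma 4.** *For deterministic $\lambda\to0$ there is a $\mathcal G$-measurable vector $\tilde\pi(\lambda)$ with*

$$
\max_iL_i(\tilde\pi(\lambda))\le\bar\ell(\lambda),\qquad\|\tilde\pi(\lambda)-\pi(\lambda)\|^2=O_P(\nu).
$$

*Moreover,*

$$
\|t^\circ-\bar t\|^2=O_P\big(\nu+d\sqrt{\nu/N}+d\gamma\log n\big),\qquad \|t^\circ\|^2=O_P(\eta^4d).\tag{11}
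$$

*Proof.* For large $N$, $\bar\ell=\bar\ell(\lambda)\ge3f^*/4$. Put

$$
m_i=\min\{1,\,4(L_i(\pi)-\bar\ell)_+/f^*\},\qquad\tilde\pi_i=(1-m_i)\pi_i+m_i\tau_i .
$$

If $0<m_i<1$, convexity and $L_i(\tau)\le f^*/2$ give $L_i(\tilde\pi)\le L_i(\pi)-m_if^*/4=\bar\ell$. The cases $m_i\in\{0,1\}$ are immediate.

Applying (9) to $\ell_j(\pi_j)\in[0,\ell_j(0)]$ gives $\sum_im_i^2k_i=O_P(\nu)$. Lemma 2(b) then gives $\|\tilde\pi-\pi\|^2=\sum_im_i^2k_i[(\tau-\pi)^2]_i=O_P(\nu)$.

Now take $\lambda=\bar\lambda$. By strong convexity of $\bar Q$, (6), and $Q(t^\circ)\le Q(\tilde\pi)$,

$$
\frac h{2d}\|t^\circ-\bar t\|^2\le\bar Q(t^\circ)-\bar Q(\bar t)\le\Big(\bar\ell-\sum_ip_iL_i(\bar t)\Big)+\frac h{2d}\big(\|\tilde\pi\|^2-\|\bar t\|^2\big)+\gamma\log n .
$$

The first term is $O_P(\sqrt{\nu/N})$ by Lemma 2(c). By (10), $\|\tilde\pi\|^2-\|\bar t\|^2=O_P(\nu+d\sqrt{\nu/N})$. This proves the first bound in (11). The second follows from (10) and $\sqrt{\nu/N}\le d/N+\nu/d$. ∎

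With $r$ and $\lambda_i$ as in (5), call device $i$ *regular* if $\lambda_i\le\eta$ and $[b^2]_i\ge s^2/2$. From now on we assume $B\eta\le1$ and $\bar\lambda\le\eta$, as holds for large $N$.

**Lemma 5.**

*(i) If a random set $S$ of devices holds $o_P(d)$ examples, then $r(S)=o_P(1)$.*

*(ii) The irregular devices hold $o_P(d)$ examples.*

*(iii) For $\psi$ as in Lemma 2, $\sum_{i\ \rm regular}r_i[\psi]_i=\mathbb E\psi+o_P(1)$.*

*(iv) $\|t^\circ\|^2\ge(1-o_P(1))\|\bar t\|^2+\|t^\circ-\bar t\|^2$.*

*Proof.* (i) By convexity and (11),

$$
\max_iL_i(t^\circ)\ge\sum_ip_iL_i(0)-\|b\|\|t^\circ\|/N=f^*-o_P(1).
$$

So w.h.p. the devices with $L_i(t^\circ)<3f^*/4$ have total weight at most $ne^{-f^*/(5\gamma)}\to0$, or zero if $\gamma=0$. For any other device, (5) gives

$$
\tfrac14f^*r_i\le r_i\big(L_i(t^\circ)-L_i(\tau)\big)\le r_i\nabla L_i(t_i^\circ)^T(t_i^\circ-\tau_i)=\tfrac hd\,t_i^{\circ T}(\tau_i-t_i^\circ)\le\tfrac hd\|t_i^\circ\|\|\tau_i\|.
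$$

Sum over these devices in $S$ and use Cauchy–Schwarz. Both $\|t^\circ\|^2$ and $\sum_{i\in S}\|\tau_i\|^2$ are $o_P(d)$, the latter by Lemma 2(b).

(ii) The devices with $[b^2]_i<s^2/2$ hold $O_P(\nu)$ examples. On any other irregular device, (4) gives $|t_j^\circ|\ge\eta|b_j|/2$, so $\|t_i^\circ\|^2\ge\eta^2s^2k_i/8$. By (11), these devices hold $O_P(\eta^2d)$ examples.

(iii) The regular devices have total weight $1-o_P(1)$ and satisfy $r_i/k_i\le h\eta/d$. Apply Lemma 2(c).

(iv) By (4), $t_j^\circ\bar t_j\ge0$ for every $j$. Keeping only the regular devices and using (iii),

$$
\langle t^\circ,\bar t\rangle\ge\frac{\bar\lambda d}{h(1+B\eta)^2}\sum_{i\ \rm regular}r_i[b^2]_i=(1-o_P(1))\|\bar t\|^2 .
$$

Now expand $\|t^\circ-\bar t\|^2$. ∎

**Theorem 1.** *Let $\alpha=\|t^\circ\|/\sqrt d$. W.h.p. problem (1) has a minimizer. Uniformly over its minimizers,*

$$
\big\|\hat w-w^*-(0,\Xi^Tt^\circ/d)\big\|=o_P(\alpha),\qquad F(\hat w)=Q(t^\circ)+o_P(\alpha^2),
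$$

$$
\mathcal E(\hat w)=(1+o_P(1))\frac{h}{2d}\|t^\circ\|^2=O_P\Big(\frac dN+\frac\nu d+\gamma\log n\Big).
$$

*The analogous statements hold for (2), with $\bar t$ and $\bar Q$. In particular, $\mathcal E(\bar w)=(1+o_P(1))\,s^2d/(2hN)$.*

*Proof.* Write $t=t^\circ$, and $\omega_j=r_i/k_i$ for $j\in I_i$. By (11) and Lemma 5(iv), $\alpha=o_P(1)$ and $\alpha>0$ w.h.p. Consider $w=w^*+\alpha\theta$ with $\|\theta\|\le3$, and put $z_j=\alpha x_j^T\theta$. All error terms below are uniform in $\theta$.

Since $r$ is a subgradient of $\Phi_\gamma$ and $\omega_j\ell_j'(t_j)=-ht_j/d$,

$$
F(w)\ge\Phi_\gamma(L(t))+h\alpha^2-\frac hd\,t^Tz+\sum_j\omega_jD_j,\tag{12}
$$

where $D_j=\ell_j(z_j)-\ell_j(t_j)-\ell_j'(t_j)(z_j-t_j)\ge0$.

*Step 1: the linear term.* We first show that $\|A^Tt\|=o_P(\sqrt d\,\|t\|)$. The irregular devices contribute at most $\|t\|(\sum_{\rm irr}k_i[\|a\|^2]_i)^{1/2}$. This is $\|t\|\,o_P(\sqrt d)$ by Lemmas 2(b) and 5(ii).

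On regular devices, (4) gives $|t_j+\lambda_ib_j|\le B\lambda_i|t_j|$ and $\sum_{\rm reg}\lambda_i^2k_i\le8\|t\|^2/s^2$. By Lemma 2(b), Lemma 2(c) and $\mathbb E[b_ja_j]=0$, their contribution is at most

$$
\Big\|\sum_{\rm reg}\lambda_ik_i[ba]_i\Big\|+B\|t\|\Big(\sum_{\rm reg}\lambda_i^2k_i[\|a\|^2]_i\Big)^{1/2}=\|t\|\,O_P(\sqrt\nu+\|t\|)=\|t\|\,o_P(\sqrt d).
$$

Put $\theta^\circ=(0,\Xi^Tt/(\alpha d))$. Given $\mathcal G$, its second block is $\mathcal N(0,I_d/d)$. Hence

$$
\|\theta^\circ\|=1+o_P(1),\qquad t^Tz/d=\alpha^2\big(\langle\theta^\circ,\theta\rangle+o_P(1)\big).\tag{13}
$$

*Step 2: the quadratic term.* Fix $M\ge1$ and let $T(u)=\min(u^2,M^2)$, which is $2M$-Lipschitz. Within distance $M\alpha$ of $t_j$ we have $\ell_j''\ge c_j-B|t_j|-BM\alpha$. Also, $D_j$ is nondecreasing as $z_j$ moves away from $t_j$. Therefore

$$
\begin{aligned}
\frac{D_j}{\alpha^2}&\ge\tfrac12\big(c_j-B|t_j|-BM\alpha\big)\,T(x_j^T\theta-t_j/\alpha)\\
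&\ge\tfrac12c_jT(x_j^T\theta)-BM\frac{|t_j|}\alpha-\tfrac12BM^2(|t_j|+M\alpha).
\end{aligned}
$$

Let $\sum'$ denote summation over the examples on regular devices, where $\omega_j\le h\eta/d$. Then $\sum'\omega_j|t_j|\le(\sum'\omega_jt_j^2)^{1/2}\le\sqrt{h\eta}\,\alpha$. Dropping the other $D_j$ gives

$$
\alpha^{-2}\sum_j\omega_jD_j\ge\tfrac12{\sum}'\omega_jc_jT(x_j^T\theta)-o_P(1).
$$

Given $\mathcal G$, the weights are fixed and the $\xi_j$ are independent. Symmetrization and the contraction inequality [17] yield

$$
\mathbb E_\xi\sup_{\|\theta\|\le3}\Big|{\sum}'\omega_jc_j\big(T(x_j^T\theta)-\mathbb E_\xi T(x_j^T\theta)\big)\Big|\le CM\Big({\sum}'\omega_j^2(\|a_j\|^2+d)\Big)^{1/2}=O_P(M\sqrt\eta).
$$

Next write $\theta=(\theta_a,\theta_\xi)$. Since $T(u)\ge u^2-u^4/M^2$,

$$
\mathbb E_\xi T(x_j^T\theta)\ge(a_j^T\theta_a)^2+\|\theta_\xi\|^2-C(1+\|a_j\|^4)/M^2 .
$$

Apply Lemma 5(iii) to $c$, to $\|a\|^4$, and to the entries of $caa^T$. As $M$ is arbitrary, we obtain

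$$
\sum_j\omega_jD_j\ge\alpha^2\big(\tfrac12\|\theta\|_H^2-o_P(1)\big).\tag{14}
$$

*Step 3: locating the minimizer.* Substitute (13) and (14) into (12) and complete the square:

$$
F(w^*+\alpha\theta)\ge Q(t)+\tfrac12\alpha^2\|\theta-\theta^\circ\|_H^2-o_P(\alpha^2)\qquad(\|\theta\|\le3).\tag{15}
$$

For every fixed $\epsilon>0$, Lemma 3 gives w.h.p. a point with $\|\theta\|\le2$ and $F\le Q(t)+\epsilon h\alpha^2/2$. For small $\epsilon$, this is below the bound (15) on the sphere $\|\theta\|=3$. By convexity, minimizers exist and all lie inside that sphere. Then (15) forces $\|\theta-\theta^\circ\|=o_P(1)$ and gives the optimal value. The risk formula follows from (8) and (11).

For (2), replace $\Phi_\gamma(z)$ by $p^Tz$. Then $r=p$ and $\lambda_i=\bar\lambda$, so Lemma 5(ii) and (iii) follow directly from Lemma 2. The rest of the proof is unchanged. ∎

**Theorem 2.** *Suppose that $\gamma\log n=o(d/N)$; in particular, $\gamma=0$ is allowed.*

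*(i) If $d/\sqrt{\nu N}\to\infty$, then in probability*

$$
\frac{\|\hat w-\bar w\|}{\|\bar w-w^*\|}\to0,\qquad\frac{\mathcal E(\hat w)}{\mathcal E(\bar w)}\to1,\qquad\sum_i\Big|\hat r_i-\frac{k_i}N\Big|\to0 .
$$

*(ii) If all $P_i=P$ and $d=O(\sqrt{nN})$, then there is $c_0>0$ such that*

$$
\liminf\mathbb P\big(\mathcal E(\hat w)\ge(1+c_0)\mathcal E(\bar w)\big)\ge c_0 .
$$

*Hence, for identically distributed devices of any sizes, $\mathcal E(\hat w)/\mathcal E(\bar w)\to1$ in probability if and only if $d/\sqrt{nN}\to\infty$.*

*Proof.* (i) By (10) and (11), $\|t^\circ-\bar t\|=o_P(\|\bar t\|)$. The vector $t^\circ-\bar t$ is independent of $\Xi$, so $\|\Xi^T(t^\circ-\bar t)\|=O_P(\sqrt d)\,\|t^\circ-\bar t\|$. Theorem 1 now gives the first two limits.

For the weights, note that $\hat w$ minimizes $\sum_i\hat r_i\hat f^i$, and that the divergence in (1) is nonnegative. Use Theorem 1, (6), (10), Lemma 2(c) and $\sqrt{\nu/N}=o(\bar\lambda)$ to get

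$$
\min_w\sum_i\hat r_i\hat f^i(w)\ge F(\hat w)\ge\bar Q(\bar t)-o_P(\bar\lambda)=f^*-\tfrac12s^2\bar\lambda-o_P(\bar\lambda).\tag{16}
$$

Fix $\delta>0$. For $S\subset[n]$, let $t^S$ equal $\tilde\pi((1+\delta)\bar\lambda)$ on the devices in $S$, and $\tilde\pi(\bar\lambda)$ elsewhere. By Lemma 4, (4), (10), Lemma 2(c) and $\nu=o(d^2/N)$, uniformly in $S$,

$$
\sum_i\hat r_iL_i(t^S)\le f^*-s^2\bar\lambda\big(1+\delta\hat r(S)\big)+o(\bar\lambda),
$$

$$
\frac h{2d}\|t^S\|^2\le\tfrac12s^2\bar\lambda\big(1+2\delta p(S)+\delta^2\big)+o_P(\bar\lambda).
$$

Apply Lemma 3 to the $2^n$ vectors $t^S$. It shows that the left side of (16) is at most the sum of these two bounds, up to $o_P(\bar\lambda)$. Hence $\max_S(\hat r(S)-p(S))\le\delta/2+o_P(1)$. Since $\delta$ is arbitrary, $\|\hat r-p\|_1\to0$.

(ii) By Theorem 1 and Lemma 5(iv), it suffices to find $\epsilon>0$ such that $\|t^\circ-\bar t\|>\epsilon\|\bar t\|$ with probability bounded below. By (6) and strong convexity, setting $\gamma=0$ moves $t^\circ$ by at most $(2d\gamma\log n/h)^{1/2}=o_P(\|\bar t\|)$. We may therefore assume $\gamma=0$.

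Let $\bar\ell=\bar\ell(\bar\lambda)$ and $Y_i=\sqrt{k_i}\,(L_i(\bar t)-\bar\ell)$. These variables are independent and centered. Their common variance tends to $\varsigma^2>0$, and their fourth moments are uniformly bounded. Thus $\mathbb E(Y_i)_+=\mathbb E(Y_i)_-$ is bounded below. The Paley–Zygmund inequality gives $\delta\in(0,1)$ with $\mathbb P(Y_i\ge\delta)\ge\delta$ and $\mathbb P(Y_i\le0)\ge\delta$.

We claim that, for some $\delta_1>0$, the following event has probability at least $\delta_1$:

$$
\sum_{i:\,Y_i\le0}p_i\ge\delta_1\quad\text{and}\quad\#\{i:Y_i\ge\delta\}\ge\delta_1n.\tag{17}
$$

Indeed, the sum lies in $[0,1]$ and has mean at least $\delta$, so it is at least $\delta/2$ with probability at least $\delta/2$. The count is below $\delta n/2$ with probability at most $e^{-\delta n/8}$. This proves the claim for $n\ge n_0(\delta)$. For $n<n_0$, require $Y_i\le0$ on a largest device and $Y_i\ge\delta$ on one other device. This has probability at least $\delta^2$.

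Suppose now that (17) holds and $\|t^\circ-\bar t\|\le\epsilon\|\bar t\|$. Let $\mu=\max_iL_i(t^\circ)$. A device with $L_i(t^\circ)<\mu$ has $t_i^\circ=0$. Also, $\|\bar t_i\|^2\ge\bar\lambda^2s^2k_i/8$ whenever $[b^2]_i\ge s^2/2$. Hence the devices with $L_i(t^\circ)<\mu$ hold at most $(8\epsilon^2+o_P(1))N$ examples. For small $\epsilon$, outside an event of vanishing probability, the devices with $L_i(t^\circ)=\mu$ and $Y_i\le0$ therefore hold at least $\delta_1N/2$ examples.

Since $d=O(\sqrt{nN})$, w.h.p. $\|\bar t\|^2\le Cn$. By (7),

$$
\sum_ik_i\Big(\sqrt{L_i(t^\circ)}-\sqrt{L_i(\bar t)}\Big)^2\le\tfrac B2\|t^\circ-\bar t\|^2\le C\epsilon^2n .
$$

Restricting the sum to the devices just described gives $N(\sqrt\mu-\sqrt{\bar\ell})_+^2\le2C\epsilon^2n/\delta_1$. Since $L_i(t^\circ)\le\mu$ for all $i$, the two bounds together imply

$$
\sum_ik_i\Big(\sqrt{L_i(\bar t)}-\sqrt{\bar\ell}\Big)_+^2\le(2+4/\delta_1)\,C\epsilon^2n .
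$$

But each of the at least $\delta_1n$ devices with $Y_i\ge\delta$ contributes at least $\delta^2/(4(\bar\ell+1))$ to the left side. This is a contradiction for small $\epsilon$.

The final assertion follows from (i), and from (ii) applied along subsequences. ∎

**Remark 1.** Theorem 1 and Lemma 5(iv) give $\mathcal E(\hat w)\ge(1-o_P(1))\mathcal E(\bar w)$. Under our assumptions, the exact robust solution can match the pooled solution but cannot beat it at leading order.

**Remark 2.** Theorem 2(i) also limits the protection that (1) offers. Suppose that $d\gg\sqrt{nN}$, and that some devices differ from $P$ by a bounded $\chi^2$ divergence while holding $o(d^2/N)$ examples in total. Then robust training still returns the pooled model to leading order.

## 5 Explicit Examples

### 5.1 Imbalanced and Balanced Devices

For a device of size $k$ and a level $\mu>0$, define

$$
\Gamma_i(\mu)=\min\{\|t_i\|^2:L_i(t_i)\le\mu\},\qquad G_k(\mu)=\mathbb E\Gamma_i(\mu).
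$$

The function $\Gamma_i$ is convex and nonincreasing, and $\Gamma_i(\mu)\le\|\tau_i^\mu\|^2$. Hence $\Gamma_i$ and $G_k$ are finite and continuous on $(0,\infty)$. Since $\varsigma>0$, we have $G_k(\mu)>0$ for $\mu\le f^*$.

**Theorem 3.** *Let all $P_i=P$ and $n\to\infty$.*

*(a) Let $k_2=\dots=k_n=k$ be fixed, and let $\gamma\log d\to\vartheta\in[0,f^*)$. Then*

$$
\mathcal E(\hat w)=(1+o_P(1))\Big(\frac{s^2}{2h}\cdot\frac dN+\frac h2\,G_k(f^*-\vartheta)\cdot\frac nd\Big).
$$

*(b) Let all devices have equal size, let $\gamma=0$, and let $d/\sqrt{nN}\to\kappa\in(0,\infty)$. With $Z\sim\mathcal N(0,1)$, define $z_\kappa$ by $\mathbb E(Z-z_\kappa)_+=\kappa s^2/(h\varsigma)$. Then in probability*

$$
\frac{\mathcal E(\hat w)}{\mathcal E(\bar w)}\to\frac{\mathbb E(Z-z_\kappa)_+^2}{\big(\mathbb E(Z-z_\kappa)_+\big)^2}.
$$

*Proof.* By Theorem 1, it suffices to compute $\|t^\circ\|^2$.

(a) The small devices hold $o(d)$ examples, so Lemma 5(i) gives $r_1\to1$ in probability. Consequently $\lambda_1/\bar\lambda\to1$, $L_1(t^\circ)\to f^*$, and $\|t_1^\circ\|^2=(1+o_P(1))\|\bar t\|^2$. This gives the first term.

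Put $\mu=f^*-\vartheta$. For $\gamma>0$ we have $r_i=r_1\exp((L_i-L_1)/\gamma)$, and hence

$$
\gamma\log\lambda_i=L_i(t^\circ)-\mu+o_P(1)\quad\text{uniformly in }i\ge2 .
$$

Fix $\epsilon\in(0,\mu)$ and $M>1$. Since $\gamma\to0$, w.h.p. all $i\ge2$ satisfy

$$
L_i(t^\circ)>\mu+\epsilon\ \Rightarrow\ \lambda_i>M,\qquad L_i(t^\circ)<\mu-\epsilon\ \Rightarrow\ \lambda_i<1/M .
$$

These implications also hold for $\gamma=0$. In that case $r_1>0$ forces $L_i\le L_1$, and $L_i<L_1$ forces $\lambda_i=0$.

The block $t_i^\circ$ minimizes $\lambda_ikL_i(t_i)+\|t_i\|^2/2$. This has two consequences. First, $\|t_i^\circ\|^2=\Gamma_i(L_i(t^\circ))$. Second, $L_i(t^\circ)>\mu+\epsilon$ implies $\Gamma_i(\mu)>2Mk\epsilon$. Together with $|t_j^\circ|\le\lambda_i|b_j|$, these give

$$
\Gamma_i(\mu+\epsilon)\,\mathbf 1\{\Gamma_i(\mu)\le2Mk\epsilon\}\le\|t_i^\circ\|^2\le\Gamma_i(\mu-\epsilon)+k[b^2]_i/M^2 .
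$$

Apply the law of large numbers to both bounds, and then let $M\to\infty$ and $\epsilon\to0$. We obtain $n^{-1}\sum_{i\ge2}\|t_i^\circ\|^2\to G_k(\mu)$.

(b) The common size $k$ tends to infinity, because $d/N\sim\kappa/\sqrt k$. We have $\|t^\circ\|^2=\sum_i\Gamma_i(\mu^\circ)$, where $\mu^\circ$ minimizes the convex function

$$
J(\mu)=\mu+\frac h{2d}\sum_i\Gamma_i(\mu).
$$

Fix $\zeta\in\mathbb R$, and put $\mu=f^*+\varsigma\zeta/\sqrt k$ and $Z_i=\sqrt k\,(L_i(0)-f^*)/\varsigma$. By smoothness,

$$
\sqrt k\,(L_i(t_i)-\mu)=\varsigma(Z_i-\zeta)+b_i^Tt_i/\sqrt k+O(\|t_i\|^2/\sqrt k),
$$

with a nonnegative remainder. Since $\|b_i\|/\sqrt k\to s$, the central limit theorem shows that $\Gamma_i(\mu)$ converges in law to $\varsigma^2(Z-\zeta)_+^2/s^2$.

Mixing $0$ with $\tau_i$ as in Lemma 4 gives $\Gamma_i(\mu)\le C(Z_i-\zeta)_+^2[\tau^2]_i$, which is bounded in $L^2$. Hence, in probability,

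$$
\frac1n\sum_i\Gamma_i(\mu)\to\frac{\varsigma^2}{s^2}\mathbb E(Z-\zeta)_+^2,\qquad
\sqrt k\,(J(\mu)-f^*)\to\varsigma\zeta+\frac{h\varsigma^2}{2\kappa s^2}\mathbb E(Z-\zeta)_+^2 .
$$

By convexity, both limits are locally uniform in $\zeta$. The second limit has the unique minimizer $z_\kappa$, so the minimizers converge to $z_\kappa$. Thus $\|t^\circ\|^2/n\to\varsigma^2\mathbb E(Z-z_\kappa)_+^2/s^2$. Finally, (10) gives

$$
\|\bar t\|^2/n\to\kappa^2s^2/h^2=\varsigma^2\big(\mathbb E(Z-z_\kappa)_+\big)^2/s^2 .\qquad ∎
$$

**Remark 3.** Part (a) is modeled on the split used in [1]. For least squares, with $\varepsilon\in\mathbb R^k$ the noise vector of a small device, it reads

$$
\mathcal E(\hat w)\sim\sigma^2\frac dN+\frac nd\;\mathbb E\Big(\|\varepsilon\|-\sqrt{k(\sigma^2-\vartheta)}\Big)_+^2 .
$$

The risk decreases in $d$ until $d\asymp\sqrt{nN}$, although the added features carry no signal. They let the model fit unlucky small devices cheaply.

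The regularization parameter matters on the scale $\sigma^2/\log d$. At $\vartheta=0$, for Gaussian noise and large $k$, the coefficient of $n/d$ is close to $\sigma^2/4$. It increases to $k\sigma^2$ as $\vartheta\uparrow\sigma^2$. This is consistent with the preference for small $\gamma$ reported in [1].

### 5.2 Least Squares up to Interpolation

For least squares with Gaussian noise, the restriction $d\ll N$ can be removed. This covers the range between our threshold and the regime of [10].

**Theorem 4.** *Consider least squares with $y=\Xi w^*+\varepsilon$, $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$, and $\gamma=0$. If $n=o(d)$ and $d<N$, then for all device sizes*

$$
\frac{\|\hat w-\bar w\|^2}{\|\bar w-w^*\|^2}=O_P\Big(\frac{nN}{d^2}\Big).
$$

*Proof.* Let $R=\|y-\Xi\bar w\|^2$, and let $\rho$ be the residual $y-\Xi\bar w$ rescaled to norm $\sqrt N$. By rotation invariance, $\rho$ is uniform on its sphere. Given $\rho$, the range of $\Xi$ is distributed as the range of a standard Gaussian map from $\mathbb R^d$ to $\rho^\perp$.

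Represent $\rho$ as a normalized Gaussian vector. Since $\mathbb E(\|g_i\|-\sqrt{k_i})^2\le2$, we have

$$
V:=\sum_i(\|\rho_i\|-\sqrt{k_i})^2=O_P(n).
$$

Put $m=N/(N-V/2)$ and $\rho_i'=m\sqrt{k_i}\,\rho_i/\|\rho_i\|$. Then $\rho'-\rho\perp\rho$, and $\|\rho'-\rho\|^2=(m^2-1)N=O_P(n)$. Define

$$
\beta=3\|\rho'-\rho\|/\sqrt d,\qquad K=\{z\in\rho^\perp:\|\rho_i+z_i\|^2\le k_i(m^2+\beta^2)\ \ \forall i\}.
$$

Take a fresh $g\sim\mathcal N(0,I_N)$. Form $\tilde g_i$ by projecting $g_i$ onto $\rho_i^\perp$ and then onto the ball of radius $\sqrt{k_i}$. Then $\rho'-\rho+\beta\tilde g\in K$ and $\mathbb E\|g-\tilde g\|^2\le3n$. For large $N$ this gives

$$
\mathbb E\operatorname{dist}(\beta g,K)\le\beta\sqrt d/3+\beta\sqrt{3n}<\beta\sqrt d/2 .
$$

Projecting $g$ onto $\rho^\perp$ does not increase this distance. Lemma 1, applied in $\rho^\perp$, shows that w.h.p. the range of $\Xi$ meets $K$. By Pythagoras' theorem and the optimality of $\hat w$,

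$$
R+\|\Xi(\hat w-\bar w)\|^2=N\sum_ip_i\hat f^i(\hat w)\le N\max_i\hat f^i(\hat w)\le(m^2+\beta^2)R=\big(1+O_P(n/d)\big)R .
$$

Here $R$ has law $\sigma^2\chi^2_{N-d}$. By [18], the smallest singular value of $\Xi$ satisfies

$$
s_{\min}(\Xi)^{-1}=O_P\big((\sqrt N-\sqrt{d-1})^{-1}\big)=O_P\big(\sqrt N/(N-d+1)\big).
$$

Therefore $\|\hat w-\bar w\|^2=O_P\big(\sigma^2nN/(d(N-d+1))\big)$. Finally, $\|\bar w-w^*\|^2$ has the law of $\sigma^2\chi_d^2/\chi^2_{N-d+1}$, so its reciprocal is $O_P((N-d+1)/(\sigma^2d))$. ∎

## 6 Conclusion

Weighting devices by training loss can recover their sample sizes, and overfitting is the mechanism. For identically distributed devices, robust averaging reproduces the FedAvg solution exactly when $d\gg\sqrt{nN}$. Below this threshold it loses accuracy by an amount that the slack problem (3) determines.

The results concern exact minimizers, linear predictors, Gaussian features and $n=o(d)$. They do not cover the MNIST experiment itself or the iterates of ComFedL. Extensions to covariate shift in all $d$ directions and to early stopping remain open.
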